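# Tight Limits of Topology Learning over Random Unreliable D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. select the topology of a decentralized federated learning system by minimizing the unreliable links-aware neighborhood discrepancy. This is the mean squared error with which clients recover the average gradient from one lossy exchange. We determine how small it can be made in a large random network. We place $N$ clients uniformly in a fixed square, with Rayleigh outage and path-loss exponent two. Their gradients are i.i.d. from a fixed bounded nonconstant law, independent of the locations, and known to the designer. For every degree $r$ above a constant, the optimal expected discrepancy is
$$\Theta\Big(\frac{\log N}{rN}+\frac1{N\log r}\Big).$$
For finitely many data clusters with linearly independent gradients and $r\gg\log N\log\log N$, we also obtain the exact leading constant. If the clients share a descent direction, the optimum rises to $\Theta(1/r+N^{-2/3})$ for designs that ignore the data, and to $\Theta(1)$ for designs that ignore the links.

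**Index Terms:** Decentralized federated learning, D2D networks, topology learning, lower bounds, optimal matching.

## I. Introduction

In decentralized federated learning (DFL) over device-to-device (D2D) networks, each client uses its neighbors' gradients as a substitute for the global gradient. Two effects make this substitute inaccurate. A small neighborhood may not represent the data of the whole network, and a large one contains long links that lose packets. Wu et al. [1] combine both effects in one quantity, the unreliable links-aware neighborhood discrepancy $\bar H$. Their method, ToLRDUL, applies Frank–Wolfe steps to a surrogate of $\bar H$. They do not determine which values of $\bar H$ are attainable, or how many neighbors are needed.

Related designs mostly address one of the two effects. For reliable links, D-Cliques [3] forms groups with balanced labels, and Dandi et al. [4] adapt mixing weights to the gradients. STL-FW [2] learns a topology of degree $r$ with an $O(1/r)$ guarantee, for an objective that also charges for sampling noise. For lossy links, the aggregation rules in [5], [6] adapt to link quality. To our knowledge, neither a lower bound on $\bar H$ for all topologies nor an order-optimal construction was known.

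The closest mathematical result is the Ajtai–Komlós–Tusnády (AKT) theorem on matching random points in a square [7], [8], with exact asymptotics in [10], [11]. A matching cost is linear in the transported mass. The outage variance is quadratic in the link weights, so the degree matters and a second logarithm appears.

Our contributions, all for the random model of Section II, are as follows.

1. We prove a lower bound on $\bar H$ for every doubly stochastic topology of average degree $r$, even one chosen with full knowledge of gradients and locations.
2. For $r$ above a constant, we match this bound with a symmetric topology of maximum degree $r$. For linearly independent clusters and $r\gg\log N\log\log N$, the leading constants match too.
3. Under a common descent direction, we prove that ignoring either the data or the links loses a polynomial factor in $N$. This gives a theoretical basis for the joint design proposed in [1].

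Our construction borrows balanced groups from [3] and Poisson-equation flows from random matching [9], [10]. It also uses the Steinitz lemma [12]; vector balancing of this kind was applied to gradient ordering in [13].

## II. System Model

### A. Gradient exchange over unreliable D2D networks

The clients minimize $f=\frac1N\sum_i f_i$. As in [1], they update their models by
$$w^i_{t+1}=w^i_t-\eta\sum_j\theta_{ij}\,g_j\odot \mathbf m^{ij}.\tag{1}$$
Here $g_j$ is the current gradient of client $j$. The masks $\mathbf m^{ij}$ have independent Bernoulli$(p_{ij})$ coordinates and are drawn independently for each pair and round, after the weights are chosen.

Put $\bar g=\frac1N\sum_j g_j$ and $q_{ij}=1-p_{ij}$. The discrepancy is
$$\bar H=\frac1N\sum_i\mathbb E_{\mathbf m}\Big\|\sum_j\theta_{ij}g_j\odot\mathbf m^{ij}-\bar g\Big\|^2=B+V,$$
where the bias and variance terms are
$$B=\frac1N\sum_i\|b_i\|^2,\qquad b_i=\sum_j\theta_{ij}p_{ij}g_j-\bar g,\qquad V=\frac1N\sum_{i,j}\theta_{ij}^2p_{ij}q_{ij}\|g_j\|^2 .$$

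A *topology* $\boldsymbol\Theta=[\theta_{ij}]$ is a nonnegative doubly stochastic matrix. A *link* is an ordered pair $i\ne j$ with $\theta_{ij}>0$. A topology has *average degree at most $r$* if it has at most $rN$ links. Our lower bounds do not require symmetry, so they also cover Frank–Wolfe iterates over permutation matrices.

### B. Transmission and data model

Client $i$ is located at $x_i\in[0,1]^2$, and $d_{ij}=|x_i-x_j|$. The Rayleigh model of [1] gives
$$p_{ij}=\exp(-\kappa d_{ij}^2).$$
The fixed constant $\kappa>0$ collects the decoding threshold, noise power, transmit power and area.

**Assumption 1 (Random deployment).** The $x_i$ are i.i.d. uniform. The $g_i$ are i.i.d. with a fixed law $\nu$ and are independent of the locations. Moreover, $\|g_i\|\le L$ and $\nu$ is not a point mass.

For example, this describes bounded, nonidentical gradients at a common model under independent Dirichlet label proportions. For exact constants we use a special case.

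**Assumption 2 (Clustered data).** The law $\nu$ gives probabilities $\nu_1,\dots,\nu_K>0$ to $K\ge2$ linearly independent vectors $g^{(1)},\dots,g^{(K)}$.

A *rule* chooses a topology, possibly at random, from all locations and gradients. Let $H_r^*$ be the infimum of $\mathbb E\bar H$ over rules of average degree at most $r$. Define
$$\tau_{N,r}=\frac1N\Big(\frac{\log N}{r}+\frac1{\log r}\Big),\qquad \Lambda=\mathbb E\big[\|g_1\|^2\,\mathbf 1\{g_1\ne g_2\}\big].$$
Under Assumption 2, $\Lambda=\sum_k\nu_k(1-\nu_k)\|g^{(k)}\|^2$.

Logarithms are natural. The positive constants $c,C,r_0,N_0$ depend only on $\nu$ and $\kappa$, and $c,C$ may change between lines. All limits are as $N\to\infty$.

## III. Lower Bound Analysis

We begin with a bound that holds for every deployment. Define the *transport norm* of the gradients by
$$\mathcal T=\sup_\phi\frac1N\sum_i\langle\phi(x_i),g_i-\bar g\rangle,$$
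where $\phi$ ranges over vector-valued $1$-Lipschitz maps on the square. All proofs are in the appendix.

**Theorem 1.** *For arbitrary locations and gradients and any $r\ge1$, every topology of average degree at most $r$ satisfies*
$$\bar H\ge\frac{\kappa e^{-4\kappa}}{2(1+\kappa)^2}\cdot\frac{\mathcal T^2}{r}.$$

**Remark 1.** Double stochasticity acts as a conservation law. A surplus of one kind of data in a region must either remain as bias or leave over links that add outage variance. In particular, suppose the pairs $(x_i,g_i)$ are i.i.d. and bounded, but $\mathbb E[g_i\mid x_i]$ is not constant. One fixed test function then keeps $\mathbb E\mathcal T$ away from zero for large $N$, so every rule has $\mathbb E\bar H=\Omega(1/r)$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For $N\ge N_0$ and $2\le r\le N$, we have $H_r^*\ge c\,\tau_{N,r}$.*

*(b) If Assumption 2 also holds and $r\to\infty$, then*
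$$H_r^*\ge(1-o(1))\frac{\kappa\Lambda}{\pi N\log\min\{r,\sqrt N\}}.$$

**Remark 2.** The two terms of $\tau_{N,r}$ have different causes. The first is the cost of transporting random regional imbalances. The second is local. The $k$-th nearest neighbor has outage probability about $\kappa k/(\pi N)$, so inverse-variance weighting of $r$ neighbors gains only the harmonic sum $\sum_{k\le r}1/k$.

## IV. Topology Learning

We now show that both bounds in Theorem 2 are attained.

**Theorem 3.** *Let Assumption 1 hold, $N\ge N_0$ and $r_0\le r\le N$. There is a rule whose topology is symmetric, positive semidefinite and of maximum degree at most $r$, such that*
$$\mathbb E\bar H\le C\,\tau_{N,r}.$$
*If $r/(\log N\log\log N)\to\infty$, the same rule satisfies*
$$\mathbb E\bar H\le(1+o(1))\frac{\kappa\Lambda}{\pi N\log\min\{r,\sqrt N\}}.$$

Algorithm 1 outlines the rule, and Appendix C specifies it fully. With probability at least $1-N^{-3}$, it cancels heterogeneity exactly: $\sum_j\theta_{ij}g_j=\bar g$ for every $i$.

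> **Algorithm 1: Topology learning by balanced fractional groups**
>
> 1. Divide the square into blocks. Route their gradient imbalances by an electrical flow on a graph of bounded degree.
> 2. Split each block into groups using a Steinitz ordering.
> 3. Realize the flow by lending fractions of clients between groups. Average within each resulting balanced group.
> 4. If $r$ exceeds a large multiple of $\log N$, replace the uniform weights inside each block by corrected inverse-square weights.
> 5. Remove links between clients with equal gradients, moving their weight to the diagonal.

Theorems 2 and 3 together give the main result.

**Corollary 1.** *Under Assumption 1, $H^*_r=\Theta(\tau_{N,r})$ uniformly over $N\ge N_0$ and $r_0\le r\le N$. If Assumption 2 also holds and $r/(\log N\log\log N)\to\infty$, then*
$$H_r^*\sim\frac{\kappa\sum_k\nu_k(1-\nu_k)\|g^{(k)}\|^2}{\pi N\log\min\{r,\sqrt N\}}.$$

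**Remark 3.** The optimum falls like $1/r$ until $r$ is of order $\log N\log\log N$, and only logarithmically afterward. For clustered data, the optimum without any degree constraint is asymptotically $2\kappa\Lambda/(\pi N\log N)$, and degree $\sqrt N$ already attains it.

The rate also has a direct meaning for training, which does not rely on the convergence bound of [1]. Consider label skew, $f_i=\sum_{k=1}^K\alpha_{ik}\ell_k$. The probability vectors $\alpha_i$ are i.i.d. and independent of the i.i.d. uniform locations. Each $\ell_k$ is $\beta$-smooth with $\|\nabla\ell_k\|\le L$, and $\nabla f_1(w_0)$ is not almost surely constant.

**Corollary 2.** *In this setting, run (1) with exact local gradients from a common point $w_0$. Let $w_t$ be centralized gradient descent on $f$ with the same start and stepsize, and put $\Delta_t=\frac1N\sum_i\mathbb E\|w_t^i-w_t\|^2$. For $N\ge N_0$ and $r_0\le r\le N$, every rule of average degree at most $r$ has $\Delta_1\ge c\eta^2\tau_{N,r}$. One fixed topology of maximum degree at most $r$, computed from the locations and label proportions, gives*
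$$\Delta_t\le C\beta^{-2}(e^{\beta\eta t}-1)^2\,\tau_{N,r}\quad\text{for all }t.$$
*Here the constants may also depend on $L$ and the law of $\alpha_1$.*

Over a fixed horizon, $\tau_{N,r}$ is therefore the optimal order of accuracy with which (1) can reproduce centralized training.

## V. Comparison with Baselines

Call a rule *data-blind* if it uses only the locations and independent randomness. Call it *link-blind* if it uses only the data and independent randomness. The three baselines of [1], namely STL-FW, the random regular graph and the complete graph, are link-blind.

**Theorem 4.** *Let Assumption 1 hold and $N\ge N_0$. Suppose the clients share a descent direction: some vector $e$ satisfies $\langle e,g_1\rangle\ge1$ almost surely. This is automatic under Assumption 2.*

*(a) For $2\le r\le N$, the best data-blind rule of average degree at most $r$ has $\mathbb E\bar H=\Theta(1/r+N^{-2/3})$.*

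*(b) Every link-blind rule, of any degree, has $\mathbb E\bar H\ge c$.*

Under these hypotheses, the optimal orders are as follows.

| Information used | Constant degree $r\ge r_0$ | Unrestricted degree |
|---|---|---|
| Data only | $1$ | $1$ |
| Links only | $1/r$ | $N^{-2/3}$ |
| Both | $\log N/(rN)$ | $1/(N\log N)$ |

**Remark 4.** The upper bound in Theorem 3 concerns gradients known to the rule. Independent sampling noise of variance $\xi^2$ that the rule cannot see adds at least $\frac{\xi^2}N\sum_{i,j}(\theta_{ij}p_{ij}-\frac1N)^2$ to $\bar H$. In addition, our constants are not optimized and depend on $\nu$, including the rank of its covariance. The results are scaling laws and make no numerical prediction for the 100-client experiments of [1].

## VI. Conclusion

For a random planar deployment with location-independent data, we determined the optimal order of the neighborhood discrepancy at every degree above a constant. For linearly independent clusters and $r\gg\log N\log\log N$, we also found its exact asymptotics. The smallest admissible $r_0$ and the leading constant for $r=O(\log N\log\log N)$ remain open.

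## Appendix

Write $U=\sum_{i,j}\theta_{ij}^2d_{ij}^2\|g_j\|^2$. We repeatedly use
$$\kappa d_{ij}^2e^{-2\kappa d_{ij}^2}\le p_{ij}q_{ij}\le q_{ij}\le\kappa d_{ij}^2,\qquad\text{so that}\qquad \kappa e^{-4\kappa}\frac UN\le V\le\kappa\frac UN.\tag{2}$$
Since $p_{ii}=1$ and the rows sum to one, we also have
$$g_i-\bar g=b_i+\sum_{j\ne i}\theta_{ij}(g_i-p_{ij}g_j).\tag{3}$$

### A. Proof of Theorem 1

Adding a constant to $\phi$ does not change the sum defining $\mathcal T$. We may thus assume that $\phi$ vanishes at the center, so $\phi_i=\phi(x_i)$ has norm at most $1/\sqrt2$. Since the columns sum to one,
$$\sum_j\langle\phi_j,g_j-\bar g\rangle=\sum_i\langle\phi_i,b_i\rangle+\sum_{i\ne j}\theta_{ij}\langle\phi_j-p_{ij}\phi_i,g_j\rangle .$$
As $d_{ij}\le\sqrt2$, we have $\|\phi_j-p_{ij}\phi_i\|\le d_{ij}+q_{ij}/\sqrt2\le(1+\kappa)d_{ij}$. Cauchy–Schwarz over the at most $rN$ links gives
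$$\mathcal T\le\sqrt{B/2}+(1+\kappa)\sqrt{rU/N}.$$
By (2) and Cauchy–Schwarz again, $\mathcal T^2\le\big(\tfrac12+(1+\kappa)^2e^{4\kappa}r/\kappa\big)(B+V)$. The second summand in the parentheses exceeds $\frac12$, which proves the claim. ∎

### B. Proof of Theorem 2

**The term $\log N/(rN)$.** Let $\mathcal F$ be the class of real $1$-Lipschitz functions vanishing at the center. The AKT theorem, in its dual form [7], [8, Eqs. (1), (3)], states that independent uniform points $x_i,x_i'$ satisfy
$$\mathbb E\sup_{\phi\in\mathcal F}\sum_{i=1}^N\big(\phi(x_i)-\phi(x'_i)\big)\ge c\sqrt{N\log N}.$$

Choose a unit vector $e$ such that $Y_i=\langle e,g_i-\mathbb Eg_i\rangle$ is not almost surely zero. Let $Y_i'$ be independent copies and $\sigma_i$ independent uniform signs. Since $\mathcal F=-\mathcal F$, symmetrization and Jensen's inequality give
$$\begin{aligned}
2\,\mathbb E\sup_{\mathcal F}\sum_iY_i\phi(x_i)
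&\ge\mathbb E\sup_{\mathcal F}\sum_i\sigma_i|Y_i-Y_i'|\phi(x_i)\\
&\ge\mathbb E|Y_1-Y_1'|\cdot\mathbb E\sup_{\mathcal F}\sum_i\sigma_i\phi(x_i)\\
&\ge\tfrac12\mathbb E|Y_1-Y_1'|\cdot\mathbb E\sup_{\mathcal F}\sum_i\big(\phi(x_i)-\phi(x_i')\big).
\end{aligned}$$
Centering at $\bar g$ instead of $\mathbb Eg_1$ changes the first supremum by at most $|\sum_iY_i|$, whose mean is $O(\sqrt N)$. Hence $\mathbb E\mathcal T\ge c\sqrt{\log N/N}$ for large $N$, and Theorem 1 gives $\mathbb E\bar H\ge c\log N/(rN)$.

**Three counting facts.** For the remaining claims we may assume $\mathbb E\bar H\le1/N$, since they are immediate otherwise. Then $\mathbb E\sum_i\|b_i\|\le\sqrt N$.

For $i\ne j$, the density of $d_{ij}^2$ is at most $\pi$. Let $0<\delta<t$, and let $W_{ij}=W(g_i,g_j)$ be bounded and nonnegative. Using $\theta_{ij}\le1$, independence, and the link budget, respectively, we obtain
$$\mathbb E\sum_{i\ne j:\,Nd_{ij}^2<\delta}\theta_{ij}\le\pi\delta N,\tag{4}$$
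$$\mathbb E\sum_{\delta\le Nd_{ij}^2\le t}\frac{W_{ij}}{d_{ij}^2}\le\pi N^2\,\mathbb E[W_{12}]\log\frac t\delta,\tag{5}$$
$$\sum_{\text{links}:\,Nd_{ij}^2>r}\frac1{d_{ij}^2}\le N^2.\tag{6}$$

**The term $1/(N\log r)$.** By (3) and double stochasticity,
$$\sum_i\|g_i-\bar g\|\le\sum_i\|b_i\|+2\sum_{i\ne j}\theta_{ij}\|g_j\|.$$
The left side has mean at least $cN$. By (4), a small constant $\delta$ therefore satisfies
$$\mathbb E\sum_{Nd_{ij}^2\ge\delta}\theta_{ij}\|g_j\|\ge cN.$$
Apply Cauchy–Schwarz jointly to the expectation and the sum over links. Using (5) with $W=1$ and $t=r$, together with (6), we get
$$c^2N^2\le\mathbb EU\cdot N^2\big(\pi\log(r/\delta)+1\big).$$
Thus $\mathbb EV\ge c/(N\log r)$ by (2). This proves (a).

**The exact constant.** Take $W_{ij}=\|g_j\|^2\mathbf 1\{g_i\ne g_j\}$, so that $\mathbb EW_{12}=\Lambda$. By linear independence, every function on the support of $\nu$ extends to a linear functional. Applying to $b_i$ the extensions of $1$ and of $W(g_i,\cdot)$ gives
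$$\sum_j\theta_{ij}q_{ij}\le C\|b_i\|,\qquad\Big|\sum_j\theta_{ij}p_{ij}W_{ij}-\frac1N\sum_jW_{ij}\Big|\le C\|b_i\|.$$
Consequently,
$$\mathbb E\sum_{i,j}\theta_{ij}q_{ij}\le C\sqrt N,\qquad \mathbb E\sum_{i\ne j}\theta_{ij}W_{ij}\ge(1-o(1))\Lambda N.$$

Put $\bar r=\min\{r,\sqrt N\}$ and $\delta=1/\log\bar r$. Let $\mathcal R$ be the set of links with $\delta\le Nd_{ij}^2\le\sqrt N\log N$. Shorter links have expected total weight $o(N)$ by (4). Longer links have $q_{ij}\ge c\log N/\sqrt N$, so their expected total weight is $O(N/\log N)$. Cauchy–Schwarz now yields
$$(1-o(1))\Lambda^2N^2\le\mathbb E\sum_{\mathcal R}\theta_{ij}^2d_{ij}^2\|g_j\|^2\cdot\mathbb E\sum_{\mathcal R}\frac{W_{ij}}{d_{ij}^2}.$$

The first factor is at most $(1+o(1))N\,\mathbb EV/\kappa$, by (2) and because $d_{ij}\to0$ uniformly on $\mathcal R$. The second is at most $(1+o(1))\pi\Lambda N^2\log\bar r$. To see this, use (5) with $t=r$ and (6) when $r\le\sqrt N$, and (5) with $t=\sqrt N\log N$ otherwise. Rearranging proves (b). ∎

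### C. Proof of Theorem 3

We use two published results.

- **Steinitz lemma [12].** Vectors of norm at most one in a $D$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $D$.
- **Margulis–Gabber–Galil expanders [14, Theorem 8.2].** For every integer $h\ge2$, there is an $8$-regular multigraph on $h^2$ vertices whose second smallest Laplacian eigenvalue is at least $8-5\sqrt2$.

**Setup.** Write $g_i$ as an injective affine image of a bounded vector $y_i$ with $\mathbb Ey_i=0$ and $\mathbb Ey_iy_i^\top=I$. Put $u_i=y_i-\bar y$ and $z_i=(1,u_i)$, and fix a constant $\rho\ge1$ with $\|z_i\|\le\rho$. For a set $G$ of clients, let
$$Q_G=\frac1{|G|}\sum_{i\in G}z_iz_i^\top.$$
We will arrange that $\sum_j\theta_{ij}u_j=0$ for all $i$, written $\boldsymbol\Theta u=0$. This implies $\sum_j\theta_{ij}g_j=\bar g$.

Set
$$h=\lceil\sqrt{\log N}\rceil,\qquad s=\Big\lfloor\min\Big\{\frac r{1125},\frac{\sqrt N}{\log^2N}\Big\}\Big\rfloor,\qquad M_0=\max\{s,C_1\log N\}.$$
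Let $n$ be the largest multiple of $h$ with $M:=N/n^2\ge M_0$. For large $N$ we have $M<2M_0$. Divide the square into $n\times n$ equal *blocks*, and collect these into *superblocks* of $h\times h$ blocks. Block $a$ contains $n_a$ clients and has *load* $S_a=\sum_{i\in a}u_i$. The loads sum to zero.

The constants are chosen in the following order. First take $\gamma_0>0$ small and $r_0$ large, as required in Steps 2–4. Then choose $C_1$, and finally $N_0$.

**Step 1: A flow between blocks.** We construct a multigraph on the blocks, of degree at most $12$, whose edges join blocks in the same or adjacent superblocks. Each edge $e$, oriented arbitrarily, will carry
$$F_e=\sum_ac_e(a)S_a,\qquad\text{where}\quad\sum_ac_e(a)=0,\quad\sum_ac_e(a)^2\le C.\tag{7}$$
The coefficients are deterministic, and the net outflow from block $a$ will be $S_a$.

On a connected graph with Laplacian $\mathcal L$, the electrical flow on the edge $(a,b)$ is $(\mathbf 1_a-\mathbf 1_b)^\top\mathcal L^+S$. Its net outflow at each vertex is the load minus the mean load. Its coefficient vector $\mathcal L^+(\mathbf 1_a-\mathbf 1_b)$ sums to zero.

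Inside each superblock, use the electrical flow on the expander, discarding loops. The spectral gap gives (7).

Between superblocks, use the electrical flow of their total loads on the $k\times k$ grid, where $k=n/h$. The orthonormal Laplacian eigenvectors of this grid are products of cosines, indexed by $\mathbf j\in\{0,\dots,k-1\}^2$. Their eigenvalues are $4\sum_{l=1}^2\sin^2(\pi j_l/2k)\ge4|\mathbf j|^2/k^2$, and they change by at most $2\pi|\mathbf j|/k^2$ across an edge. Hence
$$\|\mathcal L^+(\mathbf 1_a-\mathbf 1_b)\|^2\le\frac{\pi^2}4\sum_{\mathbf j\ne0}|\mathbf j|^{-2}\le C\log N.$$
Split each such flow equally over the $h^2$ edges joining corresponding blocks of the two superblocks. The squared coefficients then sum to at most $C\log N/h^2\le C$, so (7) holds. The two flows together have net outflow $S_a$.

Let $a_i$ be the block of client $i$. Then
$$F_e=\sum_ic_e(a_i)y_i-\bar y\sum_ic_e(a_i).$$
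By (7), both sums have independent, centered, bounded terms of total variance $O(M)$. Also, $\bar y$ is bounded. Therefore
$$\gamma_a:=\frac1M\sum_{e\ni a}\|F_e\|\qquad\text{satisfies}\qquad\mathbb E\gamma_a^2\le C/M.\tag{8}$$

Let $\mathcal G$ be the event that every block satisfies
$$M/2\le n_a\le2M,\qquad\|Q_a-I\|\le\frac1{12\rho},\qquad\gamma_a\le\gamma_0 .$$
By Bernstein's and Hoeffding's inequalities, each condition fails with probability at most $Ce^{-cM}$. Thus $\mathbb P(\mathcal G^c)\le N^{-3}$ if $C_1$ is large. On $\mathcal G^c$ we output the identity matrix, which contributes at most $4L^2N^{-3}$ to $\mathbb E\bar H$. The rest of the construction takes place on $\mathcal G$.

**Step 2: Groups.** Let $\Gamma=\lfloor M/s\rfloor$. Order the clients of block $a$ by applying the Steinitz lemma to the matrices $z_iz_i^\top-Q_a$. Cut this order into $\Gamma$ *groups* at the positions $\lfloor ln_a/\Gamma\rfloor$. Since $s$ is large, each group $G$ satisfies
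$$s/3\le|G|\le5s,\qquad\|Q_G-I\|\le\frac1{12\rho}+\frac Cs\le\frac1{6\rho}.$$

The first column of $z_iz_i^\top$ contains $u_i$. Hence the sum of $u_i$ over the first $l$ groups is $lS_a/\Gamma+E_l$, where $\|E_l\|\le C$ and $E_0=E_\Gamma=0$.

Send the flow $E_l$ along an arc from group $l$ to group $l+1$. For every block edge $e=(a,b)$ and every $l$, send $F_e/\Gamma$ along an arc from the $l$-th group of $a$ to the $l$-th group of $b$. Each group $G$ now meets at most $14$ arcs and has net outflow $\sum_{i\in G}u_i$.

**Step 3: Lending.** For an arc leaving $G$ with flow $F$, define
$$\lambda(i)=\frac1{|G|}\,z_i^\top Q_G^{-1}\begin{pmatrix}2\rho\|F\|\\ F\end{pmatrix}\quad(i\in G),$$
and set $\lambda(i)=0$ elsewhere. By the definition of $Q_G$, we have $\sum_i\lambda(i)u_i=F$.

Since $\|Q_G^{-1}-I\|\le1/(3\rho)$, the number $|G|\lambda(i)$ is within $\rho\|F\|$ of $2\rho\|F\|+\langle u_i,F\rangle$. Thus $0\le\lambda(i)\le4\rho\|F\|/|G|$. In particular, $\lambda\le C/s$ on arcs inside a block, and $\lambda\le C\|F_e\|/M$ on arcs belonging to a block edge $e$.

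Define
$$v_G=\mathbf 1_G-\sum_{\text{arcs leaving }G}\lambda+\sum_{\text{arcs entering }G}\lambda,\qquad\boldsymbol\Theta^{(1)}=\sum_G\frac{v_Gv_G^\top}{\|v_G\|_1}.$$
For large $s$ and small $\gamma_0$, we have $v_G\ge0$ everywhere and $v_G\ge\frac12$ on $G$. Moreover, $\sum_Gv_G=\mathbf 1$ and $\sum_iv_G(i)u_i=0$. Hence $\boldsymbol\Theta^{(1)}$ is symmetric, positive semidefinite and doubly stochastic, and $\boldsymbol\Theta^{(1)}u=0$.

Each client lies in the supports of at most $15$ vectors $v_G$, and each support has at most $75s$ clients. The degree is therefore at most $1125s\le r$. Every link satisfies
$$d_{ij}^2\le Ch^2/n^2=Ch^2M/N.\tag{9}$$

For a fixed bounded weight $W_{ij}=W(g_i,g_j)\ge0$, define a seminorm on random matrices by
$$\|X\|_W^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\ne j}X_{ij}^2d_{ij}^2W_{ij}\Big].$$
There are $O(Ns)$ links inside blocks. Each has weight $O(1/s)$ and squared length at most $2M/N$, so together they contribute $O(M/s)$ to $\|\boldsymbol\Theta^{(1)}\|_W^2$.

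Now take $G\subseteq a$ and a pair of clients in different blocks. One of them lies outside $a$, where $v_G\le C\gamma_a$. The term of $G$ is thus $O(\gamma_a/s)$ on such pairs, and it is nonzero on $O(s^2)$ of them. Each matrix entry is a sum of at most $15$ terms. By (8) and (9), these pairs contribute at most
$$C\sum_a\Gamma\,\mathbb E[\gamma_a^2]\,\frac{h^2M}N\le\frac{Ch^2}s.$$

If $s<C_1\log N$, we set $\boldsymbol\Theta^{(2)}=\boldsymbol\Theta^{(1)}$ and skip Step 4. In this case,
$$\|\boldsymbol\Theta^{(2)}\|_W^2\le C\log N/r.\tag{10}$$

**Step 4: Inverse-square weights.** Suppose $s\ge C_1\log N$. Then $s\le M<2s$ and $\Gamma=1$, so the groups are the blocks. Let $\Pi_a=\mathbf 1_a\mathbf 1_a^\top/n_a$ be uniform averaging over the clients of $a$.

We have $1-C\gamma_a\le v_a\le1$ on $a$, $v_a\le C\gamma_a$ elsewhere, and $\|v_a\|_1=n_a(1+O(\gamma_a))$. So, for a suitable constant $C_2$,
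$$\frac{v_av_a^\top}{\|v_a\|_1}=(1-C_2\gamma_a)\Pi_a+R_a,\qquad0\le R_a\le C\gamma_a/M\ \text{ entrywise}.$$
We require $C_2\gamma_0\le1$. Each $R_a$ has $O(M^2)$ nonzero entries, and the supports have bounded overlap. By (8) and (9),
$$\Big\|\sum_aR_a\Big\|_W^2\le C\log N/M.\tag{11}$$
It remains to replace $\Pi_a$ by a cheaper matrix with the same action on $\mathbf 1$ and $u$.

*The kernel.* Rescale block $a$ to the unit square, with positions $\hat x_i$. Given the block memberships, these positions are independent and uniform. Put $A=M/\log^4M$ and
$$\varphi(x)=\frac1{\pi\log A}\int_1^Ae^{-t|x|^2}\,dt .$$
This is a positive definite probability density on $\mathbb R^2$. It satisfies $\varphi(x)|x|^2\le1/(\pi\log A)$, so
$$\int\varphi(x)^2|x|^2\,dx\le\frac1{\pi\log A}.\tag{12}$$

Let $\omega(x)=1-\int_{[0,1]^2}\varphi(x-x')\,dx'$ be the mass that falls outside the square. The mass of $\varphi$ beyond radius $\ell$ is $(\log A)^{-1}\int_1^Ae^{-t\ell^2}dt/t$. Taking $\ell=\sqrt2$, and then $\ell$ equal to the distance $\ell(x)$ to the boundary, gives
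$$\frac c{\log A}\le\omega(x)\le\frac{1+2\log(1/\ell(x))}{\log A}.$$
Hence $\int\omega^2/\int\omega\le C/\log A$, with both integrals over the square. The kernel
$$k(x,x')=\varphi(x-x')+\frac{\omega(x)\omega(x')}{\int\omega}$$
is symmetric and positive semidefinite. It lies in $[0,CA]$ and integrates to one in each variable.

*The test.* Write $k_{ij}=k(\hat x_i,\hat x_j)$. Say that block $a$ *passes* if
$$\Big\|\frac1{n_a}\sum_{j\in a}(k_{ij}-1)(1,y_j)\Big\|\le\frac1{\log M}\quad\text{for all }i\in a.$$
Condition only on the memberships, with $M/2\le n_a\le2M$, and on $\hat x_i$. The terms with $j\ne i$ are independent and centered, with norm and variance $O(A)$. The term $j=i$ contributes $O(\log^{-4}M)$. By Bernstein's inequality and a union bound, the block fails with probability at most $CMe^{-c\log^2M}\le\log^{-2}M$. For a failing block, set $\Psi_a=\Pi_a$.

*The correction.* For a passing block, let $Z$ be the matrix with rows $z_i^\top$, $i\in a$. Let $P=ZQ_a^{-1}Z^\top/n_a$ be the orthogonal projection onto its column space. Put
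$$\Psi^0=[k_{ij}/n_a],\qquad D=\Psi^0-\Pi_a,\qquad\Psi^1=\Pi_a+(I-P)D(I-P).$$
Then $\Psi^1Z=\Pi_aZ$. Since $(I-P)\Pi_a=0$, we also have $\Psi^1-\Pi_a=(I-P)\Psi^0(I-P)\succeq0$.

By the test, the rows of $DZ$ have norm $O(1/\log M)$. The entries of $P$ are $O(1/n_a)$. Hence all entries of
$$\Psi^1-\Psi^0=-PD-DP+PDP$$
have absolute value at most $\delta/n_a$, where $\delta=C/\log M\le1$. Set $\Psi_a=(1-\delta)\Psi^1+\delta\Pi_a$. Then
$$0\le\Psi_a(i,j)\le\frac{k_{ij}+2\delta}{n_a},\qquad\Psi_aZ=\Pi_aZ,\qquad\Psi_a\succeq\Pi_a.$$

Now define
$$\boldsymbol\Theta^{(2)}=\sum_a\big[(1-C_2\gamma_a)\Psi_a+R_a\big].$$
This matrix is symmetric, positive semidefinite and doubly stochastic. It satisfies $\boldsymbol\Theta^{(2)}u=0$ and has no links beyond those of $\boldsymbol\Theta^{(1)}$.

*The cost.* There are $n^2$ blocks, and $d_{ij}=|\hat x_i-\hat x_j|/n$ inside each. By (12) and the independence of gradients and locations, the block-diagonal matrix with entries $\varphi(\hat x_i-\hat x_j)/n_a$ has squared seminorm at most $\mathbb EW_{12}/(\pi\log A)$.

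By the same calculation, the $\omega$ terms, the $\delta$ terms and the failing blocks each have squared seminorm $O(\log^{-2}M)$. With (11), the triangle inequality gives
$$\|\boldsymbol\Theta^{(2)}\|_W\le\sqrt{\frac{\mathbb EW_{12}}{\pi\log A}}+\frac C{\log M}+C\sqrt{\frac{\log N}M}.\tag{13}$$

**Step 5: The final topology.** Obtain $\boldsymbol\Theta$ from $\boldsymbol\Theta^{(2)}$ by moving to the diagonal the weight of every link with $g_i=g_j$. This adds a graph Laplacian that annihilates $u$, so all the stated structural properties persist.

On $\mathcal G$ we have $b_i=-\sum_j\theta_{ij}q_{ij}g_j$. By (9) and $M\le2\sqrt N/\log^2N$,
$$B\le C/(N\log^2N).\tag{14}$$
Take $W_{ij}=\|g_j\|^2\mathbf 1\{g_i\ne g_j\}$. Then (2) gives
$$\mathbb E\bar H\le\frac\kappa N\|\boldsymbol\Theta^{(2)}\|_W^2+\frac C{N\log^2N}.$$
In the case of Step 4, $M$ is of order $\min\{r,\sqrt N/\log^2N\}$. Thus (10) and (13) give $\mathbb E\bar H\le C\tau_{N,r}$ in all cases.

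If $r/(\log N\log\log N)\to\infty$, then Step 4 applies. Moreover, $\log A\sim\log\min\{r,\sqrt N\}$ and $\log N/M=o(1/\log M)$. The first term of (13) dominates, which gives the stated constant. ∎

### D. Proof of Corollary 2

The first step gives $\Delta_1=\eta^2\mathbb E\bar H$ with $g_i=\nabla f_i(w_0)$. The lower bound follows from Theorem 2(a).

For the upper bound, apply Appendix C to the vectors $\alpha_i$. On $\mathcal G$, the resulting topology satisfies $\sum_j\theta_{ij}\nabla f_j(w)=\nabla f(w)$ for every $w$, so (14) holds at every $w$. The bounds (10) and (13) with $W=1$ control the variance at every $w$. Hence the expected discrepancy of the gradients $\nabla f_j(w_t)$ is at most $C\tau_{N,r}$ for all $t$.

By convexity and smoothness,
$$\Big\|\sum_j\theta_{ij}\big(\nabla f_j(w_t^j)-\nabla f_j(w_t)\big)\odot\mathbf m^{ij}\Big\|^2\le\beta^2\sum_j\theta_{ij}\|w_t^j-w_t\|^2.$$
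Averaging over $i$ and using Minkowski's inequality, we obtain
$$\sqrt{\Delta_{t+1}}\le(1+\beta\eta)\sqrt{\Delta_t}+\eta\sqrt{C\tau_{N,r}}.$$
Iterating from $\Delta_0=0$ proves the claim. ∎

### E. Proof of Theorem 4

**(a)** Let $\mu=\mathbb Eg_1\ne0$ and $\zeta^2=\mathbb E\|g_1-\mu\|^2>0$. For a data-blind rule, averaging over the gradients gives
$$\mathbb E_g\|b_i\|^2=\|\mu\|^2\Big(\sum_j\theta_{ij}q_{ij}\Big)^2+\zeta^2\sum_j\Big(\theta_{ij}p_{ij}-\frac1N\Big)^2.\tag{15}$$
This is at least $cJ_i-\zeta^2/N$, where $J_i=(\sum_j\theta_{ij}d_{ij}^2)^2+\sum_j\theta_{ij}^2$. The matrix has at most $(r+1)N$ nonzero entries, so $\frac1N\sum_iJ_i\ge1/(r+1)$.

Let $N_i$ count the clients $j$ with $d_{ij}^2\le N^{-1/3}$. Row $i$ puts at least half its weight either on these clients or on the others. In both cases,
$$J_i\ge\frac1{4(N_i+N^{2/3})}.$$
Since $\mathbb EN_i\le1+\pi N^{2/3}$, Jensen's inequality gives $\mathbb EJ_i\ge cN^{-2/3}$. This proves the lower bound.

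For the upper bound, divide the square into $\lceil N^{1/6}\rceil^2$ equal squares. Except with probability at most $N^{-3}$, each holds at least $N^{2/3}/2$ clients. In the exceptional case, use the identity matrix. Otherwise, put $s=\lfloor\min\{r,N^{2/3}\}/2\rfloor$ and split each square into uniformly weighted cliques with sizes in $[s,2s)$. Then (15) and $V\le L^2/s$ give $\mathbb E\bar H\le C(N^{-2/3}+1/s)$.

**(b)** Condition on the gradients and the topology, and let $\bar p=\mathbb Ep_{12}<1$. By (3), the mean of $b_i$ over the locations is
$$\tilde b_i=g_i-\bar g-\sum_{j\ne i}\theta_{ij}(g_i-\bar p g_j).$$
Summing over $i$ gives $\sum_i\tilde b_i=-(1-\bar p)\sum_i(1-\theta_{ii})g_i$. Taking the inner product with $e$ yields $\sum_i(1-\theta_{ii})\le C\sum_i\|\tilde b_i\|$. Therefore
$$\sum_i\|g_i-\bar g\|\le\sum_i\|\tilde b_i\|+2L\sum_i(1-\theta_{ii})\le C\sum_i\|\tilde b_i\|.$$
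The left side has mean at least $cN$, so Jensen's inequality gives $\mathbb EB\ge c$. ∎
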